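\documentclass[draftclsnofoot,onecolumn,12pt]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite}
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{proposition}{Proposition}
\newtheorem{assumption}{Assumption}
\theoremstyle{definition}\newtheorem{definition}{Definition}
\theoremstyle{remark}\newtheorem{remark}{Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\T}{^{\mathrm T}}
\newcommand{\F}{_{\mathrm F}}
\newcommand{\op}{_{\mathrm{op}}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\sP}{\mathsf{P}}
\newcommand{\sR}{\mathsf{R}}
\newcommand{\PW}{\mathcal{P}W}
\newcommand{\tn}[1]{|\!|\!|#1|\!|\!|}

\title{Instance-optimal Two-sample Test\\ using Projected Kernels}
\author{Claude}
\date{Autonomous unpublished manuscript}
\begin{document}
\maketitle

\begin{abstract}
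Projection tests and kernel tests are the two standard responses to the curse of dimensionality in two-sample testing. We prove that, near a spherically symmetric distribution, their combination matches every rotation-invariant test. Consider two distributions on $\R^d$ such that one of them, or a mixture of the two, is spherically symmetric, and such that their relative densities are bounded and smooth but otherwise arbitrary. For each such pair we give a formula for the optimal sample size, exact up to a factor $d^{o(1)}$. It is attained by a kernel statistic scanned over $k$-dimensional projections, and its minimizer identifies the optimal $k$. No low-dimensional structure is assumed. Both ingredients are needed: omitting either one can raise the formula from $d^{3/2}$ to $d^2$. On the sphere, $O(d)$ samples suffice if and only if the distributions are separated in mean, in second moment, or in the projected Wasserstein distance with $k=1$.
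\end{abstract}

\section{Introduction}
Two-sample testing asks whether samples $x^n=\{x_i\}_{i=1}^n$ and $y^n=\{y_i\}_{i=1}^n$, drawn from unknown distributions $\mu$ and $\nu$ on $\R^d$, support $H_0:\mu=\nu$ or $H_1:\mu\ne\nu$. The problem underlies change-point detection, anomaly detection and the validation of generative models. In these applications the dimension is often comparable to the sample size.

Two families of non-parametric tests are in common use. Kernel tests based on the maximum mean discrepancy (MMD)~\cite{gretton} treat all directions at once. They can lose power as $d$ grows, even when the Kullback--Leibler divergence stays fixed~\cite{ramdas}. Projection tests search for a few informative directions. Wang, Gao and Xie~\cite{wgx} proposed the projected Wasserstein (PW) test, which maximizes the Wasserstein distance over $k$-dimensional projections. They found that it outperforms MMD on perturbations of the standard Gaussian, and they left open the optimal choice of $k$.

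A more basic question lies behind this comparison. Guarantees for the PW test cover only alternatives that some projection separates. How hard are the remaining alternatives, and could a test built on a third principle beat both families?

This paper answers these questions for smooth departures from spherical symmetry. We allow all tests that are invariant under rotations of the data, a class containing the PW test and MMD tests with radial kernels. Up to a factor $d^{o(1)}$, the least sample size at which any such test detects a given pair $(\mu,\nu)$ is
\begin{equation}\label{eq:intro}
\inf_{k,\,K}\ \frac{(1+kd)+\sqrt{(1+kd)\operatorname{rank}K}}{\mathrm{MMD}_K^2(\mu,\nu)},
\end{equation}
where $K$ runs over suitably normalized kernels that single out $k$ directions and are isotropic in the others. Our contributions are the following.
\begin{itemize}
\item We show that~\eqref{eq:intro} is the sample complexity of each individual alternative (Theorem~\ref{thm:main}). The test attaining it is valid under every null distribution.
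\item We prove a moment inequality for the correlation of a function with a random rotation of itself (Proposition~\ref{prop:moment}). It converts the failure of all projected kernels into the failure of all invariant tests.
\item We characterize the alternatives on the sphere that are detectable from $O(d)$ samples (Theorem~\ref{thm:linear}). The PW test with $k=1$ and two moment tests together detect all of them.
\end{itemize}

\subsection{Related Work}
The search for informative projections goes back to projection pursuit~\cite{huber}. Wasserstein versions appear in~\cite{mueller,wgx,nwr,hulin}, and Boedihardjo~\cite{boed} obtained the sharp empirical rate for $k=1$. Minimax results for projected and sliced distances~\cite{nwr,tran} concern the worst case over a class defined by projections. They do not say whether projection is the right tool for a given pair.

Optimal invariant tests in high dimension are known for particular families. These include Gaussian covariance alternatives~\cite{omh,caima} and several models on the sphere~\cite{cpv,jiangpham}. Harmonic analysis has been used to study models assumed to depend on a few directions~\cite{lvm}, and to limit what equivariant gradient descent can learn~\cite{abbe}. We are not aware of an earlier determination of the sample complexity of invariant testing for general smooth alternatives.

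Our lower bound starts from the second-moment method~\cite{ingster}, which calls for exponential integrability of a polynomial on the orthogonal group. For degree $j$, the general inequalities of Lata{\l}a~\cite{latala}, Adamczak and Wolff~\cite{aw}, and Ellis et al.~\cite{eklm} bound the $L^q$ norm by a quantity growing like $q^{j/2}$. We need growth linear in $q$, with a coefficient that a test can match. Our proof adapts three known ideas: the degeneracy ordering of sparse graphs~\cite{matula}, decoupling by random partitions~\cite[Sec.~6.1]{vershynin}, and concentration applied to one variable of a chaos at a time. The test combines scanning of quadratic statistics, familiar from sparse detection~\cite{baraud}, with calibration by random signs~\cite{fromont}.

\section{Problem Setup}
Let $d\ge3$, and let $x^n$ and $y^n$ be independent i.i.d.\ samples from $\mu$ and $\nu$. Fix $\alpha\in(0,1/4]$. The letters $c,C$ denote positive constants depending at most on $\alpha$. A test is a function $T(x^n,y^n)\in[0,1]$ giving the probability of rejecting $H_0$. It has level $\alpha$ if $\E T\le\alpha$ whenever $\mu=\nu$. It is \emph{invariant} if it is unchanged when the same matrix $U\in O(d)$ is applied to all observations.

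\begin{definition}[Sample Complexity]
For $\mu\neq\nu$, let $n^*(\mu,\nu)$ be the least $n$ for which some invariant test of level $\alpha$ has type-II error at most $\alpha$ at $(\mu,\nu)$.
\end{definition}
The test may be designed for this particular pair. By averaging over $O(d)$, one gets the same number by allowing all tests and requiring power against every rotated copy of the pair. Thus $n^*$ is the difficulty of an alternative whose shape is known and whose orientation is not.

Let $\gamma$ be a spherically symmetric distribution with $\gamma(\{0\})=0$, such as $\mathcal N(0,I_d)$. We take $\mu$ and $\nu$ with densities in $L^2(\gamma)$ and put
\[
h=\frac{\mathrm d\nu}{\mathrm d\gamma}-\frac{\mathrm d\mu}{\mathrm d\gamma}.
\]
We write $\|\cdot\|$ for Hilbert space norms and $P_E$ for the orthogonal projection onto a subspace $E$. Let $\sR$ be the space of radial functions in $L^2(\gamma)$, and let $\cH_j$ be the space of spherical harmonics of degree $j$. Then
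\[
L^2(\gamma)=\bigoplus_{j\ge0}\cH_j\otimes\sR,\qquad h=\sum_{j\ge0}h_j .
\]
We identify $\cH_j$ isometrically with the symmetric traceless tensors in $(\R^d)^{\otimes j}$, on which $U\in O(d)$ acts as $U^{\otimes j}$. Identity operators on $\sR$ are omitted.

\begin{definition}[Effective Degree]
Let $D$ be the least integer $D\ge2$ with $\|\sum_{j>D}h_j\|\le\|h\|/(32d)$.
\end{definition}
We call a sequence of pairs indexed by $d$ \emph{smooth} if $\sum_j j^s\|h_j\|^2/\|h\|^2$ stays bounded for every fixed $s$. In that case $D=d^{o(1)}$. A little noise also makes $D$ small. Suppose that $\gamma=\mathcal N(0,I_d)$, and that a pair with densities at most $M$ is observed through $x\mapsto\sqrt{1-\epsilon}\,x+\sqrt\epsilon\,z$ with $z\sim\gamma$. The Hermite expansion shows that the observed pair has $D\le C\epsilon^{-1}\log(Md/\|h\|)$.

For a subspace $V\subset\R^d$, let $O_V$ be the group of orthogonal matrices that fix $V$ pointwise.

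\begin{definition}[Projected Kernel]
A \emph{projected feature space of order $k$} is a finite-dimensional subspace $\cS\subset L^2(\gamma)$ that is invariant under $O_V$ for some $V$ of dimension $k\in\{0,\dots,d\}$. If $\psi=(\psi_1,\dots,\psi_m)$ is an orthonormal basis of $\cS$, the associated \emph{projected kernel} is $K(x,y)=\psi(x)\T\psi(y)$.
\end{definition}
The MMD of this kernel equals $\|P_\cS h\|$, the integral probability metric of the unit ball of $\cS$. For $k=0$ the kernel is rotation-invariant. At the other extreme, $\cS$ may be spanned by a single function $g(A\T x)$ with $A\T A=I_k$, as in the dual form of the projected Wasserstein distance
\[
\PW_k(\mu,\nu)=\max_{A\T A=I_k}\ \sup_{g\ 1\text{-Lipschitz}}\int g(A\T x)\,\mathrm d(\nu-\mu)(x).
\]

\begin{definition}[Critical Sample Size]
Define
\begin{equation}\label{eq:N}
N=\inf_{k,\,\cS}\ \frac{(1+kd)+\sqrt{(1+kd)\dim\cS}}{\|P_\cS h\|^2},
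\end{equation}
where $0\le k\le d$ and $\cS$ is a projected feature space of order $k$. Let $N_0$ be the same infimum restricted to $k=0$.
\end{definition}
The term $kd$ is the price of searching for $V$, and $\dim\cS$ is the number of degrees of freedom of the kernel statistic. Taking $k=d$ and $\cS=\operatorname{span}(h)$ gives
\begin{equation}\label{eq:Nmax}
N\le 4d^2/\|h\|^2 .
\end{equation}

\section{Two-sample Testing using Projected Kernels}
We first state a guarantee for the projected kernel test, and then the inequality that rules out better tests. Together they determine $n^*$. Proofs are in the appendices.

\begin{assumption}\label{as}\leavevmode
\begin{enumerate}
\item[(I)] The densities of $\mu$ and $\nu$ with respect to $\gamma$ are at most $M$.
\item[(II)] There is $t\in[0,1]$ with $(1-t)\mu+t\nu=\gamma$.
\end{enumerate}
\end{assumption}
Upper bounds use only (I), and lower bounds use only (II). The case $t=0$ says that $\mu$ is spherically symmetric, as in the power comparisons of~\cite{wgx}. The case $t=1/2$ says the same of the pooled sample. Every mean-zero function $h$ with $|h|\le2$ arises in this second way.

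The test computes an unbiased estimate of the squared MMD for each orientation of $V$ in a finite net. It rejects if one of these estimates exceeds a threshold computed from the Gram matrix. Appendix~\ref{app:test} gives the details.

\begin{proposition}[Guarantee for the Projected Kernel Test]\label{prop:upper}
Under Assumption~\ref{as}(I), choose $(k,\cS)$ whose ratio in~\eqref{eq:N} is at most $2N$. The corresponding projected kernel test is invariant and has level $\alpha$. Its type-II error is at most $\alpha$ whenever $n\ge CM\log(Dd)\,N$.
\end{proposition}

The converse needs some tensor notation. We call the $j$ copies of $\R^d$ in $(\R^d)^{\otimes j}\otimes\sR$ its \emph{legs}. For a tensor $g$ in this space and $I\subset[j]=\{1,\dots,j\}$, let $g_I$ be $g$ viewed as a linear map from the legs in $I$ to the other legs together with $\sR$. Let $s_1(g_I)\ge s_2(g_I)\ge\cdots$ be its \emph{squared} singular values. In particular $g_\emptyset$ is a column vector and $s_1(g_\emptyset)=\|g\|^2$.

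\begin{proposition}[Moment Inequality]\label{prop:moment}
Let $j\ge1$, $f\in\cH_j\otimes\sR$ and $\theta>0$. Suppose that for all $l\in\{0,1,2\}$ with $l<j$, all $r\ge1$, and all subspaces $V$ of dimension $k\ge1$,
\begin{equation}\label{eq:hyp}
r\,s_r\Big(\big[(I_d^{\otimes l}\otimes P_V^{\otimes(j-l)})f\big]_{[l]}\Big)\le\theta\Big(k+\sqrt{krd^{\,l-1}}\Big).
\end{equation}
Put $\Lambda=\log(e+\|f\|^2/\theta)$. Put $\omega=d^{-j/2}\|f_{[j]}\T f_{[j]}\|\F$ if $j\le3$, and $\omega=0$ otherwise. Then, for $U$ uniform on $O(d)$ and every $q\ge1$,
\[
\big\|\langle f,U^{\otimes j}f\rangle\big\|_{L^q}\le Cj^{18}\Lambda^7\Big(\frac{\theta q}{d}+\omega\sqrt q\Big).
\]
\end{proposition}
Each inequality in~\eqref{eq:hyp} says that a particular projected kernel sees little of $f$. The conclusion is linear in $q$ and polynomial in the degree. We have not tried to optimize the exponents.

\begin{theorem}\label{thm:main}
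For every pair $\mu\ne\nu$ satisfying Assumption~\ref{as},
\[
\frac{c\,N}{D^{19}\log^8d}\ \le\ n^*(\mu,\nu)\ \le\ CM\log(Dd)\,N .
\]
In particular, $n^*=N\,d^{\pm o(1)}$ for smooth pairs with bounded $M$.
\end{theorem}

\begin{remark}
The theorem identifies the optimal projection dimension, to the stated accuracy, as the order $k$ of any near-minimizer of~\eqref{eq:N}. Its proof also shows which kernels matter. The infimum may be restricted to two kinds of feature spaces. The first has $k=0$ and harmonic degree at most three. The second consists of polynomials of degree at most two in the residual $x-P_Vx$, with coefficients depending on $(P_Vx,\|x\|)$. After projecting, it is therefore enough to examine the conditional first and second moments of the residual. These resemble the statistics of sliced inverse regression and its second-moment variant~\cite{li}.
\end{remark}

We can also bound what is lost by ignoring the direction of the residual. Let
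\[
\chi_k^2=\sup_{\dim V=k}\big\|\E_\gamma\big[h\,\big|\,P_Vx,\|x\|\big]\big\|^2,\qquad 1\le k\le d.
\]
When $\mu=\gamma$, this is the largest $\chi^2$-divergence visible from a $k$-dimensional projection and the norm.

\begin{corollary}\label{cor:sqrt}
Under Assumption~\ref{as},
\[
\frac{c}{D^{19}\log^8d}\min\Big\{N_0,\ \min_k\frac{\sqrt k\,d}{\chi_k^2}\Big\}\le n^*(\mu,\nu)\le CM\log(Dd)\min\Big\{N_0,\ \min_k\frac{kd}{\chi_k^2}\Big\}.
\]
\end{corollary}
So the most that any invariant test can gain over using the two methods separately is to replace $k$ by $\sqrt k$. Section~\ref{sec:example} shows that this gain occurs.

\section{Comparison with the PW and MMD Tests}
\subsection{Sample Size Proportional to the Dimension}
The test in Proposition~\ref{prop:upper} is tuned to the shape of the alternative. When $n$ is of order $d$, as in the power comparisons of~\cite{wgx}, no tuning is needed on the sphere. Let $\gamma$ be uniform on the sphere of radius $\sqrt d$. For $X\sim\mu$ and $Y\sim\nu$, define
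\[
\Delta=\PW_1(\mu,\nu)+d^{1/4}\|\E Y-\E X\|+\|\E YY\T-\E XX\T\|\F .
\]

\begin{theorem}\label{thm:linear}
For this choice of $\gamma$, the following statements hold.
\begin{enumerate}
\item There is an invariant test of level $\alpha$, not depending on $(\mu,\nu)$, whose type-II error is at most $\alpha$ whenever Assumption~\ref{as}(I) holds and $n\ge CMd/\Delta^2$. It combines the PW test with $k=1$ and two MMD tests with polynomial kernels.
\item Consider a sequence of pairs satisfying Assumption~\ref{as} with fixed $M$ and $\sup_d\sum_jj^{19}\|h_j\|^2<\infty$. Then $n^*=O(d)$ if and only if $\liminf_{d\to\infty}\Delta>0$.
\end{enumerate}
\end{theorem}
In particular, suppose that the first two moments of such pairs agree. If any invariant test detects the difference from $O(d)$ samples, then so does the PW test with $k=1$.

\subsection{An Alternative that Needs Both Ingredients}\label{sec:example}
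Let $d=2\ell+2$ and write $x=(x_1,x_2,u,v)$ with $u,v\in\R^\ell$. Take $\mu=\gamma=\mathcal N(0,I_d)$ and $\nu=(1+h)\gamma$, where
\[
h(x)=\sin x_1\,\sin x_2\,\sin Q,\qquad Q=u\T v/\sqrt\ell .
\]
This sequence is smooth. Indeed, any fixed power of the Ornstein--Uhlenbeck generator maps $h$ to a polynomial of bounded degree in $x_1$, $x_2$, $Q$ and $(\|u\|^2+\|v\|^2)/\ell$, with uniformly bounded trigonometric coefficients. Also, harmonic degree is at most Hermite degree, and $\|h\|\ge c$.

\emph{Kernels alone.} The function $h$ is odd in each of its four blocks of variables, so $h_j=0$ for $j\le3$. An $O(d)$-invariant space that is not orthogonal to $h$ therefore has dimension at least $\dim\cH_4\ge cd^4$. Hence $N_0\ge cd^2$.

\emph{Projections alone.} Given $V$ of dimension $k$, let $W$ be its image under $x\mapsto v$. Condition on $x_1,x_2,u,P_Wv$ and $\|v\|$, which together determine $(P_Vx,\|x\|)$. By symmetry, the conditional mean of $\sin Q$ is at most $|u\T P_Wv|/\sqrt\ell$ in absolute value. Hence $\chi_k^2\le k/\ell$, and $kd/\chi_k^2\ge d\ell$ for every $k$.

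\emph{Both together.} Take $V=\operatorname{span}(e_1,e_2)$, and let $\cS$ consist of the products of $\sin x_1\sin x_2$ with quadratic forms in $(u,v)$. Then $\dim\cS\le d^2$. Moreover $\|P_\cS h\|\ge c$, because $\E[Q\sin Q\mid u]=\rho e^{-\rho/2}$ with $\rho=\|u\|^2/\ell$. Hence $N\le Cd^{3/2}$.

Theorem~\ref{thm:main} and Corollary~\ref{cor:sqrt} now give $n^*=d^{3/2+o(1)}$, attained with $k=2$. Restricting~\eqref{eq:N} to either ingredient alone gives at least $cd^2$.

\section{Conclusion}
We determined the sample complexity of invariant two-sample testing for each smooth departure from spherical symmetry. A kernel test scanned over projections is always nearly optimal, and the best projection dimension is given by~\eqref{eq:N}.

Three questions remain open. Without Assumption~\ref{as}(II), the pooled sample may reveal useful directions, and $N$ is then only known to give an upper bound. The polynomial dependence on $D$ might be reducible to a logarithmic one. Finally, the scan takes time exponential in $kd$, and our results do not describe the limits of efficient tests.

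\appendices
\section{Proofs of the Main Results}
To prove Proposition~\ref{prop:moment}, we cut $f$ into a small number of pieces. In each piece we select at most four legs and rotate them independently, leaving the other legs fixed.

A tensor in $(\R^d)^{\otimes j}\otimes\sR$ involves only finitely many radial functions, so we may take $\sR$ finite-dimensional. Let $\sP$ be the orthogonal projection onto $\cH_j\otimes\sR$. Fix an even integer $q\geq 2$ and put
\[
\tn g=\big\|\langle g,U^{\otimes j}g\rangle\big\|_{L^q(O(d))}^{1/2}.
\]
All compact groups carry their Haar probability measures.

\begin{lemma}\label{lem:norm}
The function $\tn\cdot$ is a seminorm, and $\tn{\sP g}\le\tn g$. For every closed subgroup $H\subset O(d)$,
\[
\tn g^2\le\big\|\langle g,U^{\otimes j}g\rangle\big\|_{L^q(H)}.
\]
\end{lemma}
\begin{IEEEproof}
Let $\Pi_H$ be the orthogonal projection onto the $H$-fixed vectors of the $q$-th tensor power of our space. Then
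\[
\int_H\langle g,U^{\otimes j}g'\rangle^q\,\mathrm dU=\langle\Pi_Hg^{\otimes q},\Pi_Hg'^{\otimes q}\rangle .
\]
For $H=O(d)$, the Cauchy--Schwarz inequality gives $\|\langle g,U^{\otimes j}g'\rangle\|_{L^q}\le\tn g\,\tn{g'}$. Expanding $\tn{g+g'}^2$ by bilinearity yields the triangle inequality. The second claim holds because $\sP^{\otimes q}$ commutes with $\Pi_{O(d)}$. The third holds because $\Pi_{O(d)}\preceq\Pi_H$.
\end{IEEEproof}

For a set $I$ of legs and a leg $b\notin I$, define
\[
L(g;I,b)=\sup\big\{\|g_I\T(Z\otimes\Gamma)g_I\|\F:\ \|Z\|\F\le1,\ \|\Gamma\|\op\le1\big\}.
\]
Here $Z$ acts on leg $b$, and $\Gamma$ acts jointly on $\sR$ and the legs outside $I\cup\{b\}$.

\begin{lemma}[Decoupling]\label{lem:dec}
Let $1\le j\le d/100$ and $a=\min(j,4)$. For every tensor $g$, and for every numbering of its legs,
\[
\tn{\sP g}^2\le Cj^{10}\bigg(q\sum_{i=1}^{a-1}\frac{L(g;[i],i+1)}{d^{(i+1)/2}}+\sqrt q\,\frac{\|g_{[a]}\T g_{[a]}\|\F}{d^{a/2}}\bigg).
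\]
\end{lemma}
\begin{IEEEproof}
\emph{Step 1: Split the space at random.} Let $d'=\lfloor d/(16j)\rfloor$, so that $d'\ge6$ and $d'\ge d/(32j)$. Choose a uniformly random orthogonal decomposition $\R^d=F_0\oplus F_1\oplus\dots\oplus F_a$ with $\dim F_i=d'$ for $i\ge1$. Put
\[
\Pi_F=P_{F_1}\otimes\dots\otimes P_{F_a}\otimes P_{F_0}^{\otimes(j-a)}.
\]
The operator $\E\Pi_F$ on $(\R^d)^{\otimes j}$ is symmetric and commutes with $O(d)$.

Let $z=(e_1+\mathrm ie_2)/\sqrt2$. The tensor $z^{\otimes j}$ spans a joint eigenspace of the rotations of the $(e_1,e_2)$-plane. It is therefore an eigenvector of $\E\Pi_F$, with eigenvalue
\[
\beta=\E\big[\xi_1\cdots\xi_a(1-\xi_1-\dots-\xi_a)^{j-a}\big],\qquad \xi_i=\|P_{F_i}z\|^2 .
\]
The rotations of $z^{\otimes j}$ span the complexification of $\cH_j$. Hence $(\E\Pi_F)\sP=\beta\sP$, and by transposition $\sP(\E\Pi_F)=\beta\sP$.

We have $\E\sum_i\xi_i\le1/(4j)$. Also $2\xi_i\ge\|P_{F_i}e_1\|^2$, and the latter is a beta variable whose reciprocal has mean $(d-2)/(d'-2)\le48j$. By Markov's inequality, with probability at least $1/4$ we have $\sum_i\xi_i\le1/(2j)$ and $\xi_i\ge1/(1536j)$ for all $i$. Thus $\beta\ge cj^{-4}$. Lemma~\ref{lem:norm} gives
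\begin{equation}\label{eq:split}
\tn{\sP g}\le Cj^4\,\E\tn{\Pi_Fg}.
\end{equation}

\emph{Step 2: Pass to a subgroup.} Fix the decomposition. Apply Lemma~\ref{lem:norm} with $H=SO(F_1)\times\dots\times SO(F_a)$, acting trivially on $F_0$. Let $U_1,\dots,U_a$ be independent, with $U_i$ uniform on $SO(F_i)$ and extended by zero on $F_i^\perp$. Let $\Gamma_0=P_{F_0}^{\otimes(j-a)}$ and
\[
Y_i=g_{[i]}\T\,(U_{i+1}\otimes\dots\otimes U_a\otimes\Gamma_0)\,g_{[i]},\qquad X_i=\|Y_i\|\F,\qquad 0\le i\le a .
\]
Then $\tn{\Pi_Fg}^2\le\|X_0\|_{L^q}$. Since $0\preceq\Gamma_0\preceq I$, we also have $X_a\le\|g_{[a]}\T g_{[a]}\|\F$.

\emph{Step 3: Integrate one rotation at a time.} For $U$ uniform on $SO(d')$, we have $\E U=0$ and $\E\langle B,U\rangle^2=\|B\|\F^2/d'$. Moreover, a function $\Phi$ that is $L$-Lipschitz for the Frobenius norm satisfies
\[
\|\Phi(U)-\E\Phi(U)\|_{L^q}\le CL\sqrt{q/d'}
\]
by concentration of measure~\cite[Theorem~5.17]{meckes}.

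For multi-indices $\mathbf s,\mathbf t\in[d]^i$,
\[
Y_i(\mathbf s,\mathbf t)=\sum_{s,t\in[d]}U_{i+1}(s,t)\,Y_{i+1}(\mathbf ss,\mathbf tt).
\]
Given $U_2,\dots,U_a$, the scalar $Y_0$ is thus a centered $X_1$-Lipschitz function of $U_1$. Therefore
\[
\|X_0\|_{L^q}\le C\sqrt{q/d'}\,\|X_1\|_{L^q}.
\]
For $1\le i<a$, condition on $U_{i+2},\dots,U_a$. As a function of $U_{i+1}$, the variable $X_i$ has second moment at most $X_{i+1}^2/d'$. Its Lipschitz constant is at most $L(g;[i],i+1)$, because the conditioned factors are contractions. Therefore
\[
\|X_i\|_{L^q}\le \|X_{i+1}\|_{L^q}/\sqrt{d'}+C\sqrt{q/d'}\,L(g;[i],i+1).
\]
Combining these bounds and using $d'\ge d/(32j)$ gives the asserted estimate for $\tn{\Pi_Fg}^2$, with $j^2$ in place of $j^{10}$. Now apply~\eqref{eq:split}.
\end{IEEEproof}

A \emph{box} of $f$ is a tensor $g=(P_{E_1}\otimes\dots\otimes P_{E_j})f$, together with the subspaces $E_b\subset\R^d$. A \emph{sub-box} is obtained by shrinking these subspaces. Passing to a sub-box multiplies $g_I$ on both sides by tensor products of projections. It therefore increases neither $s_r(g_I)$ nor $L(g;I,b)$.

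Fix $I\subsetneq[j]$ and $p\in\{1,2\}$, and write $K_g=g_Ig_I\T$. For $b\notin I$, let $\Xi_b(g)$ be the partial trace of $K_g^p$ over all factors other than leg $b$. This is a positive semidefinite matrix supported on $E_b$, with trace
\[
e(g)=\sum_rs_r(g_I)^p .
\]

\begin{lemma}[Peeling]\label{lem:peel}
Let $g$ be a box and $\tau>0$. Suppose that every sub-box $g'$ of $g$, with subspaces $E_b'$, satisfies $e(g')\le\tau\sum_{b\notin I}\dim E'_b$. Then $g$ is a sum of at most $j\big(1+\log_2(1+e(g)/\tau)\big)$ sub-boxes $\tilde g$, each having a leg $b\notin I$ with $\|\Xi_b(\tilde g)\|\op\le2j\tau$. If $p=2$, this leg satisfies $L(\tilde g;I,b)\le\sqrt{2j\tau}$.
\end{lemma}
\begin{IEEEproof}
For $b\notin I$, let $E_b'$ be spanned by the eigenvectors of $\Xi_b(g)$ with eigenvalues above $2j\tau$. For $b\in I$, let $E_b'=E_b$. Then $\sum_{b\notin I}\dim E_b'\le e(g)/(2\tau)$, so the resulting sub-box $g'$ has $e(g')\le e(g)/2$. If $e(g)<2\tau$, then $g'=0$.

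By telescoping, $g-g'=\sum_{b\notin I}g^b$. Here $g^b$ is the sub-box with subspaces $E_i'$ for $i<b$, $E_b\ominus E_b'$ at leg $b$, and $E_i$ for $i>b$. Write $g^b_I=\Pi g_I$, where $\Pi$ is the tensor product of the corresponding projections outside $I$. For $p=1,2$ we have $(\Pi K_g\Pi)^p\preceq\Pi K_g^p\Pi$. Taking partial traces gives
\[
\Xi_b(g^b)\preceq P_{E_b\ominus E_b'}\,\Xi_b(g)\,P_{E_b\ominus E_b'}\preceq2j\tau I_d .
\]
Repeating the construction on $g'$ until it vanishes proves the first claim.

For the second claim, write $K=K_{\tilde g}$ and $Y=Z\otimes\Gamma$, with $\|Z\|\F\le1$ and $\|\Gamma\|\op\le1$. Then
\[
\|\tilde g_I\T Y\tilde g_I\|\F^2=\tr(Y\T KYK)\le\|KY\|\F\|YK\|\F .
\]
Moreover,
\[
\|YK\|\F^2\le\tr\big((Z\T Z\otimes I)K^2\big)=\tr\big(Z\T Z\,\Xi_b(\tilde g)\big)\le2j\tau .
\]
The same bound holds for $\|KY\|\F^2=\|Y\T K\|\F^2$.
\end{IEEEproof}

\begin{IEEEproof}[Proof of Proposition~\ref{prop:moment}]
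It suffices to treat even integers $q$. Taking $l=0$ in~\eqref{eq:hyp} gives
\begin{equation}\label{eq:mass}
\|P_V^{\otimes j}f\|^2\le2\theta\dim V,\qquad\text{and in particular}\qquad\|f\|^2\le2\theta d .
\end{equation}
If $j>d/100$, the claim follows from $|\langle f,U^{\otimes j}f\rangle|\le2\theta d\le Cj^2\theta/d$. Assume that $j\le d/100$.

\emph{Step 1: Select the first leg.} A box is obtained by projecting $P_V^{\otimes j}f$, where $V=\sum_bE_b$. By~\eqref{eq:mass}, Lemma~\ref{lem:peel} applies to $f$ with $I=\emptyset$, $p=1$ and $\tau=2\theta$. In this case $\Xi_b(g)=g_{\{b\}}\T g_{\{b\}}$. So $f$ is a sum of at most $Cj\Lambda$ boxes $g$, each with a leg $b_1$ such that
\begin{equation}\label{eq:light}
s_1(g_{\{b_1\}})\le4j\theta .
\end{equation}

\emph{Step 2: Select the second and third legs.} For $l=1$ and then $l=2$, as long as $l<j$, we split each current box $g$ using its selected legs $I=\{b_1,\dots,b_l\}$.

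Let $g'$ be a nonzero sub-box of $g$. Put $k=\sum_{b\notin I}\dim E_b'$ and $V=\sum_{b\notin I}E_b'$, so that $1\le\dim V\le\min(k,d)$. Since $f$ is symmetric in its legs, the numbers $s_r=s_r(g'_I)$ are at most those appearing in~\eqref{eq:hyp} for this $V$. We claim that
\[
s_r\le4j\theta\sqrt{kd^{\,l-1}/r}\qquad\text{for all }r.
\]
For $l=2$, this follows from~\eqref{eq:hyp} and $\dim V\le\sqrt{kd}$. For $l=1$, it follows from~\eqref{eq:hyp} when $r\ge k$, and from~\eqref{eq:light} when $r<k$.

Use this bound for $r\le\lceil\|f\|^4/\theta^2\rceil$, and use $s_r\le\|f\|^2/r$ for larger $r$. Summing gives
\[
\sum_rs_r^2\le\tau k,\qquad\text{where }\tau=Cj^2\Lambda\theta^2d^{\,l-1}.
\]
Thus Lemma~\ref{lem:peel} applies with $p=2$. Since $e(g)\le\|f\|^4$, it splits $g$ into at most $Cj\Lambda$ sub-boxes $\tilde g$. Each has a further leg $b_{l+1}$ with
\begin{equation}\label{eq:lip}
L(\tilde g;\{b_1,\dots,b_l\},b_{l+1})\le Cj^{3/2}\Lambda^{1/2}\,\theta\,d^{(l-1)/2}.
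\end{equation}
The bounds from earlier rounds persist in sub-boxes.

\emph{Step 3: Sum over the boxes.} We have written $f$ as a sum of at most $(Cj\Lambda)^3$ boxes $g$. In each, renumber the legs so that the selected ones come first.

If $j\ge4$, both $L(g;[3],4)$ and $\|g_{[4]}\T g_{[4]}\|\F$ are at most $\|g\|^2\le2\theta d$. If $j\le3$, then $\|g_{[j]}\T g_{[j]}\|\F\le\omega d^{j/2}$. Together with~\eqref{eq:lip}, Lemma~\ref{lem:dec} gives
\[
\tn{\sP g}^2\le Cj^{12}\Lambda\,\big(\theta q/d+\omega\sqrt q\big).
\]
Finally, $f=\sP f=\sum_g\sP g$. The triangle inequality for $\tn\cdot$ multiplies this bound by at most $(Cj\Lambda)^6$.
\end{IEEEproof}

For $U$ uniform on $O(d)$, define
\[
\phi(U)=\langle h,h\circ U\T\rangle=\sum_{j\ge0}\phi_j(U),\qquad\phi_j(U)=\langle h_j,U^{\otimes j}h_j\rangle .
\]

\begin{lemma}[Second Moment]\label{lem:second}
Under Assumption~\ref{as}(II), suppose that $\|\phi\|_{L^q}\le q/n_0$ for all integers $q\ge1$. Then $n^*>n_0/10$.
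\end{lemma}
\begin{IEEEproof}
The densities of $\mu$ and $\nu$ are $1-th$ and $1+(1-t)h$. Let $\bar P$ be the law of the two samples after a common uniform rotation. An invariant test has the same rejection probability under $\bar P$ as at $(\mu,\nu)$. For $n\le n_0/10$,
\begin{align*}
1+\chi^2(\bar P\,\|\,\gamma^{\otimes2n})&=\E\big[(1+t^2\phi)^n(1+(1-t)^2\phi)^n\big]\le\E e^{n|\phi|}\\
&\le1+\sum_{q\ge1}\frac{(nq/n_0)^q}{q!}\le\frac1{1-e/10}<1.4 .
\end{align*}
The total variation distance is then less than $\frac12\sqrt{0.4}<\frac12$. A test of level $\alpha\le1/4$ therefore has power less than $3/4$.
\end{IEEEproof}

\begin{IEEEproof}[Proof of Theorem~\ref{thm:main}]
The upper bound is Proposition~\ref{prop:upper}. For the lower bound, fix $j\ge1$, $0\le l\le j$, and a subspace $V$ of dimension $k\ge0$. Let $s_1\ge s_2\ge\cdots$ be the squared singular values of
\[
\big[(I_d^{\otimes l}\otimes P_V^{\otimes(j-l)})h_j\big]_{[l]}.
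\]
Given $r$ with $s_r>0$, let $\mathcal R\subset V^{\otimes(j-l)}\otimes\sR$ be spanned by the first $r$ left singular vectors. The space $\cS_0=(\R^d)^{\otimes l}\otimes\mathcal R$ is $O_V$-invariant and has dimension $rd^l$. It satisfies $\|P_{\cS_0}h_j\|^2=s_1+\dots+s_r$.

Its image $\cS=\sP\cS_0$ is a projected feature space of order $k$ and dimension at most $rd^l$. For every unit vector $g\in\cS_0$, we have $\langle h_j,g\rangle=\langle h_j,\sP g\rangle\le\|P_\cS h\|$. The definition of $N$ therefore gives
\begin{equation}\label{eq:key}
rs_r\le\|P_\cS h\|^2\le\frac{(1+kd)+\sqrt{(1+kd)rd^l}}{N}.
\end{equation}

For $k\ge1$, this verifies~\eqref{eq:hyp} for $f=h_j$ with $\theta=2d/N$. By~\eqref{eq:Nmax}, $\Lambda\le C\log d$. For $k=0$ and $l=j\le3$, it gives $s_r\le2d^{j/2}/(N\sqrt r)$. At most $d^3$ of these numbers are nonzero, so $\omega\le C\sqrt{\log d}/N$. Proposition~\ref{prop:moment} yields
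\[
\|\phi_j\|_{L^q}\le Cj^{18}(\log d)^8\,q/N .
\]
Taking $k=0$ and $\cS=\operatorname{span}(h_0)$ shows that $\phi_0=\|h_0\|^2\le2/N$. The definition of $D$ and~\eqref{eq:Nmax} give $\sum_{j>D}|\phi_j|\le\|h\|^2/(32d)^2\le1/N$. Hence $\|\phi\|_{L^q}\le CD^{19}(\log d)^8q/N$, and Lemma~\ref{lem:second} completes the proof.
\end{IEEEproof}

\begin{IEEEproof}[Proof of Corollary~\ref{cor:sqrt}]
The conditional expectation in the definition of $\chi_k^2$ is the projection of $h$ onto the $O_V$-fixed functions. Letting it span $\cS$ gives $N\le4kd/\chi_k^2$. This proves the upper bound.

For the lower bound, we first show that~\eqref{eq:hyp} holds whenever
\begin{equation}\label{eq:simple}
\|P_V^{\otimes j}f\|^2\le\theta\sqrt{\dim V}\qquad\text{for all }V .
\end{equation}
The case $l=0$ is immediate. For $l=1$, let $W\subset\R^d$ be spanned by the first $r$ right singular vectors. Then
\[
rs_r\le\|P_{V+W}^{\otimes j}f\|^2\le\theta\sqrt{k+r}\le\theta(k+\sqrt{kr}).
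\]
For $l=2$, use $rs_r\le\|f\|^2\le\theta\sqrt d$.

Every tensor in the range of $P_V^{\otimes j}$ is fixed by $O_V$, so $\|P_V^{\otimes j}h_j\|^2\le\chi^2_{\dim V}$. Thus each $h_j$ satisfies~\eqref{eq:simple} with $\theta=\max_k\chi_k^2/\sqrt k$. Since $\theta\ge\|h\|^2/\sqrt d$, we have $\Lambda\le C\log d$ and $\sum_{j>D}|\phi_j|\le\theta/d$. The bounds on $\omega$ and $\phi_0$ in the previous proof used only $k=0$, so they hold with $N_0$ in place of $N$. Hence
\[
\|\phi\|_{L^q}\le CD^{19}(\log d)^8\,q\,(\theta/d+1/N_0),
\]
and Lemma~\ref{lem:second} applies.
\end{IEEEproof}

\begin{IEEEproof}[Proof of Theorem~\ref{thm:linear}]
Here $\sR=\R$ and $h_0=0$. The coordinate functions are orthonormal, and $\E_\gamma(x\T Bx)^2=\frac{2d}{d+2}\|B\|\F^2$ for symmetric traceless $B$. Consequently
\begin{equation}\label{eq:low}
\|h_1\|=\|\E Y-\E X\|,\qquad\|h_2\|^2=\frac{d+2}{2d}\|\E YY\T-\E XX\T\|\F^2 .
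\end{equation}

\emph{Part 1.} Rescale every nonzero observation to norm $\sqrt d$, which changes nothing under the alternative. By~\cite[Theorem~1.1]{boed}, every distribution $\rho$ on the ball of radius $\sqrt d$ and its empirical measure satisfy $\E\,\PW_1(\hat\rho_n,\rho)\le C\sqrt{d/n}$. Reject when $\PW_1(\hat\mu_n,\hat\nu_n)$ exceeds a large multiple of $\sqrt{d/n}$. By the triangle and Markov inequalities, this test has level $\alpha/3$. Its type-II error is at most $\alpha$ when $n\ge Cd/\PW_1(\mu,\nu)^2$.

For $j=1,2$, use the statistics $Z$ and $G$ of Appendix~\ref{app:test}, with $\Psi$ an orthonormal basis of $\cH_j$ and with no truncation or scan. Reject when $Z>C\|G\|\F$. By~\eqref{eq:HW}, this invariant test has level $\alpha/3$. By~\eqref{eq:moments} and the Chebyshev and Markov inequalities, its type-II error is at most $\alpha$ when $n\|h_j\|^2\ge CMd^{j/2}$.

Reject if any of the three tests does. One of the three terms of $\Delta$ is at least $\Delta/3$, so~\eqref{eq:low} proves Part~1.

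\emph{Part 2.} Sufficiency follows from Part~1. For necessity, pass to a subsequence along which $\Delta\to0$. We show that $n^*/d\to\infty$ along it.

Fix $j\ge3$ and a unit vector $v$. The function corresponding to $\sP v^{\otimes j}$ has the form $\pi_d(v\T x)$, where $\pi_d$ is a polynomial of degree $j$, and its norm is at most one. Under $\gamma$, all moments of $v\T x$ converge to those of a standard Gaussian. Hence the coefficients of $\pi_d$ are bounded uniformly in $d$. Clipping its argument to $[-R,R]$ produces a $C_{j,R}$-Lipschitz function. The resulting error in $L^2(\gamma)$ is at most $\epsilon_j(R)$, where $\epsilon_j(R)\to0$ as $R\to\infty$, uniformly in $d$. Therefore
\[
|\langle h_j,v^{\otimes j}\rangle|=\Big|\int\pi_d(v\T x)\,\mathrm d(\nu-\mu)\Big|\le C_{j,R}\,\PW_1(\mu,\nu)+\epsilon_j(R)\|h\| .
\]
So the left side tends to zero uniformly in $v$. By polarization, so does the supremum $\eta_j$ of $|\langle h_j,v_1\otimes\dots\otimes v_j\rangle|$ over unit vectors $v_1,\dots,v_j$. It follows that
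\[
\theta_j:=\max_{V\ne\{0\}}\frac{\|P_V^{\otimes j}h_j\|^2}{\sqrt{\dim V}}\le\sup_{k\ge1}\frac{\min(k^j\eta_j^2,\|h\|^2)}{\sqrt k}\longrightarrow0 .
\]

For $h_j\neq0$, apply Proposition~\ref{prop:moment} with $\theta=\theta_j$, as permitted by~\eqref{eq:simple}. We have $\omega\le\theta_j/d$ and $\theta_j\le\|h_j\|^2$, and the latter implies $\theta_j\Lambda^7\le C\theta_j^{1/2}\|h_j\|$. For $j=1,2$, apply the proposition with $\theta=\|h_j\|^2$. Altogether,
\[
\|\phi\|_{L^q}\le\frac{Cq}d\Big(\sqrt d\,\|h_1\|^2+\|h_2\|^2+\sum_{j\ge3}j^{18}\theta_j^{1/2}\|h_j\|\Big).
\]
The first two terms tend to zero by~\eqref{eq:low}, and so does each term of the series. The tail of the series over $j>J$ is at most $J^{-1}\sum_jj^{19}\|h_j\|^2$, which is small uniformly in $d$. The bracket thus tends to zero, and Lemma~\ref{lem:second} gives $n^*/d\to\infty$.
\end{IEEEproof}

\section{Details of the Projected Kernel Test}\label{app:test}
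Let $(k,\cS)$ be as in Proposition~\ref{prop:upper}. Let $V$ be the associated subspace, and let the columns of $A$ be an orthonormal basis of $V$. Write $\kappa=1+kd$, $m=\dim\cS$ and $\delta=\|P_\cS h\|^2$. The choice of $\cS$ and~\eqref{eq:Nmax} give
\begin{equation}\label{eq:choice}
2N\delta\ge\kappa+\sqrt{\kappa m},\qquad\sqrt\delta\ge\frac{\|h\|}{2d},\qquad m\le64d^4 .
\end{equation}
Let $\psi$ be an orthonormal basis of $\cS$, and define the truncated features
\[
\Psi(x)=\psi(x)\,\mathbf 1\{\|\psi(x)\|^2\le16M^2m/\delta\}.
\]
Put $\eta=1/(64Dd)$. Choose $\mathcal U\subset O(d)$ so that $\{U\T A:U\in\mathcal U\}$ is an $\eta$-net, in operator norm, of the orthonormal $k$-frames. By the volume bound we can take $|\mathcal U|\le(3/\eta)^{kd}$. For $k=0$, take $\mathcal U=\{I_d\}$. Set $u=\log(2|\mathcal U|/\alpha)$, so that $u\le C\kappa\log(Dd)$.

The test proceeds as follows.
\begin{enumerate}
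\item Draw $\Omega$ uniformly from $O(d)$.
\item For each $U\in\mathcal U$, compute $w_i=\Psi(U\Omega y_i)-\Psi(U\Omega x_i)$. Form the matrix $G$ with entries $w_i\T w_{i'}$ for $i\ne i'$ and zero diagonal. Let $Z$ be the sum of its entries.
\item Reject if $Z>C_0(\sqrt u\,\|G\|\F+u\|G\|\op)$ for some $U\in\mathcal U$.
\end{enumerate}
Here $C_0$ is an absolute constant from the Hanson--Wright inequality~\cite[Theorem~6.2.1]{vershynin}. For a vector $\varepsilon$ of independent random signs and a fixed matrix $G$ with zero diagonal, that inequality states
\begin{equation}\label{eq:HW}
\Pr\big\{\varepsilon\T G\varepsilon>C_0(\sqrt u\,\|G\|\F+u\|G\|\op)\big\}\le2e^{-u}.
\end{equation}

\begin{IEEEproof}[Proof of Proposition~\ref{prop:upper}]
\emph{Step 1: Invariance and level.} Since $\Omega$ is uniform, the rejection probability is an invariant function of the data. Under any null distribution, and given $\Omega$, the $w_i$ are independent and symmetric. Changing their signs leaves $\|G\|\F$ and $\|G\|\op$ unchanged. Hence~\eqref{eq:HW} and a union bound over $\mathcal U$ give level $\alpha$.

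\emph{Step 2: One orientation retains the signal.} Fix $\Omega$. Choose $U\in\mathcal U$ so that $A'=(U\Omega)\T A$ satisfies $\|A'-A\|\op\le\eta$. The matrix
\[
AA'^{\mathrm T}+(I_d-AA\T)(I_d-A'A'^{\mathrm T})
\]
is within $2\eta$ of $I_d$. It sends $A'$ to $A$, and it maps the orthogonal complement of the range of $A'$ into $V^\perp$. Its orthogonal polar factor $R$ therefore satisfies $RA'=A$ and $\|R-I_d\|\op\le4\eta$. Thus $U\Omega=OR$ with $O\in O_V$.

Since $\cS$ is $O_V$-invariant, $\Psi\circ O$ equals a fixed orthogonal matrix times $\Psi$, $\gamma$-almost everywhere. Under the alternative we may therefore replace $U\Omega$ by $R$ without changing $G$. Using $\|R^{\otimes j}-I\|\op\le4j\eta$, the definition of $D$, and~\eqref{eq:choice}, we get
\[
\|h\circ R\T-h\|\le4D\eta\|h\|+\frac{\|h\|}{16d}\le\frac{\sqrt\delta}4 .
\]
The truncation removes a set of $\gamma$-measure at most $\delta/(16M^2)$, and $|h|\le M$. Hence $\bar w=\E w_i=\int\Psi\,(h\circ R\T)\,\mathrm d\gamma$ satisfies
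\[
\|\bar w\|\ge\sqrt\delta-\sqrt\delta/4-\sqrt\delta/4=\sqrt\delta/2 .
\]

\emph{Step 3: Power.} Since $\|h\|^2\le2M$, we have $MN\ge1$, so we may assume $n\ge2$. Assumption~\ref{as}(I) gives $\E w_iw_i\T\preceq4MI_m$. The variance formula for a U-statistic then yields
\begin{equation}\label{eq:moments}
\begin{gathered}
\E Z=n(n-1)\|\bar w\|^2,\qquad \E\|G\|\F^2\le16M^2n^2m,\\
\operatorname{Var}Z\le32M^2n^2m+16Mn^3\|\bar w\|^2 .
\end{gathered}
\end{equation}
Next, $\|G\|\op\le\|\sum_iw_iw_i\T\|\op$ and $\|w_i\|^2\le64M^2m/\delta$. For independent positive semidefinite $m\times m$ matrices $B_i$ of norm at most $b$, the matrix Chernoff inequality~\cite[Theorem~5.1.1]{tropp} gives $\E\|\sum_iB_i\|\op\le2\|\sum_i\E B_i\|\op+b\log m$. Therefore
\[
\E\|G\|\op\le8Mn+CM^2m(\log d)/\delta .
\]
By the Chebyshev and Markov inequalities, with probability at least $1-\alpha$ the statistic $Z$ exceeds its threshold by at least
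\[
\frac{n^2\|\bar w\|^2}2-C\Big(\sqrt M\,n^{3/2}\|\bar w\|+Mn\sqrt{um}+Mnu+\frac{M^2um\log d}\delta\Big).
\]
If $n\ge C_1M\log(Dd)N$, then~\eqref{eq:choice} gives $n\delta\ge\frac12C_1M\log(Dd)(\kappa+\sqrt{\kappa m})$. Since $\|\bar w\|^2\ge\delta/4$ and $u\le C\kappa\log(Dd)$, the displayed quantity is positive once $C_1$ is large enough. The test then rejects with probability at least $1-\alpha$ for every $\Omega$.
\end{IEEEproof}

\end{document}
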